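# Forcing terms and the length of the backtracking phase of the Newton-HSS method

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For systems with uniformly positive-definite, Lipschitz continuous Jacobian matrices, the Newton-HSS method with backtracking halves the residual in $O(1+h)$ outer steps, where $h$ is the Kantorovich quantity. We determine when this estimate is attained for real systems in $n\ge2$ unknowns whose Jacobians range over a convex body of positive-definite matrices. Our lower bounds hold for every deterministic backtracking rule that uses only data at the iterates and trial points. For a constant forcing term, apart from a borderline case and countably many values of the term, the worst-case count is either bounded or of exact order $h$. One number computed from the HSS step decides which. For symmetric Jacobians and exact inner solves, the transition tends to the condition number $3+2\sqrt2$ as the sufficient-decrease parameter tends to zero. Adaptive forcing terms can move the transition. On an explicit class with condition number 8, and with the standard HSS shift, the three adaptive choices tested by Guo and Duff need a bounded number of outer steps. Their two constant choices, and Newton's method with exact solves, need order $h$ steps in the worst case.

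KEY WORDS: systems of nonlinear equations; the Newton-HSS method; backtracking; forcing terms; oversolving; worst-case complexity

## 1. INTRODUCTION

We study the iterative solution of

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $F'(x)$ is positive definite but need not be symmetric. An inexact Newton method [1] computes, at the $k$th *outer* step, a direction $d_k$ with

$$\|F(x_k)+F'(x_k)d_k\|\le\eta_k\|F(x_k)\|. \tag{2}$$

The forcing term $\eta_k$ controls the accuracy of the *inner* iteration. Taking the Hermitian/skew-Hermitian splitting (HSS) method of Bai *et al.* [2] as the inner iteration gives the Newton-HSS method of Bai and Guo [3].

Guo and Duff [4] added the backtracking strategy of Eisenstat and Walker [5], proved global convergence, and tested five choices of forcing terms. Two are the adaptive choices of [6], two are constants, and the fifth is a new adaptive choice. Their global theorems distinguish forcing terms only by the order of convergence near the solution. In their tests from a nearby starting point, the most accurate inner solves gave the fewest outer steps, as one would expect. This leaves a question: *far from the solution, how many outer steps can the method take, and does the answer depend on the forcing terms?*

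Let $F'$ have Lipschitz constant $L$, let $\|F'(x)^{-1}\|\le1/\mu$, and put $h=L\|F(x_0)\|/\mu^2$. The classical estimate for the damped phase of Newton's method is $O(1+h)$ steps; see [7, Section 10.3.3] and [8]. For bounded, uniformly positive-definite Jacobians this looks pessimistic. Zarantonello's iteration [9] then converges at a rate independent of $L$, and so does a suitably damped Newton method when $F$ has a potential [10]. Lower bounds valid for all algorithms, such as those in [11], therefore cannot answer the question. Slow or divergent runs of Newton-type methods were constructed in [12, 13], but not for uniformly positive-definite systems. Tuminaro *et al.* [14] observed that small forcing terms can make backtracking fail, and related this to ill-conditioned Jacobians.

We show that the estimate is attained even for well-conditioned problems with two unknowns, and we characterize when this happens. The reason is that the direction is computed from one Jacobian, while a long trial step tests it against an average of others. We also show that adaptive forcing terms can be better than exact solves by an unbounded factor in the number of *outer* steps. To our knowledge, both results are new.

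Several ingredients are borrowed. Prescribing derivatives at the iterates and interpolating is the technique of [12, 13]. Building a problem in response to an algorithm goes back to [15], and zigzagging across a kink is familiar from nonsmooth descent [16]. The positivity of products of symmetric matrices, which is the source of the number $3+2\sqrt2$, was analysed by Strang [17] and Gustafson [18].

Section 2 fixes the setting. Sections 3 and 4 treat constant and adaptive forcing terms, respectively, and Section 5 compares the five choices of [4].

## 2. PRELIMINARIES

All norms are Euclidean. The symmetric and skew-symmetric parts of a matrix $A$ are denoted by $H$ and $S$, and $f_k=\|F(x_k)\|$. The following assumption is in force throughout.

*Assumption 2.1*
Let $n\ge2$. Let $\mathscr M$ consist either of all real $n\times n$ matrices, or of those with a prescribed skew-symmetric part $S_0$. The set $\mathscr K\subset\mathscr M$ is compact and convex, and its interior $\mathscr K^\circ$ relative to $\mathscr M$ is nonempty. There are $\mu,M>0$ such that $u^TAu\ge\mu\|u\|^2$ and $\|A\|\le M$ for all $A\in\mathscr K$ and $u\in\mathbb R^n$.

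Our main examples, with $0<\mu<\beta$, $\sigma>0$ and $\kappa=\beta/\mu$, are

$$\mathscr K_1=\{H+S_0:\ \mu I\preceq H\preceq\beta I\},\qquad \mathscr K_2=\{H+S:\ \mu I\preceq H\preceq\beta I,\ \|S\|\le\sigma\}. \tag{3}$$

The first corresponds to fixed convection and a nonlinearity of gradient type.

Let $\mathscr F(\mathscr K)$ be the set of $C^1$ maps with $F'(x)\in\mathscr K$ for all $x$. By convexity, each such map satisfies

$$F(x+d)-F(x)=Bd,\qquad B=\int_0^1F'(x+sd)\,ds\in\mathscr K. \tag{4}$$

Fix a shift $\alpha>0$. After $\ell$ HSS sweeps for $Ad=-y$, started at zero, the iterate is

$$d^{(\ell)}(A,y)=-A^{-1}(I-R^\ell)y,\qquad R=(\alpha I-H)(\alpha I-S)(\alpha I+S)^{-1}(\alpha I+H)^{-1}. \tag{5}$$

In particular, $d^{(1)}=-2\alpha(\alpha I+S)^{-1}(\alpha I+H)^{-1}y$. The matrix $R$ is similar to the HSS iteration matrix, whose spectral radius is less than one for positive-definite $A$ [2, Theorem 2.2].

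For $0<\eta<1$, put $d(A,y;\eta)=d^{(\ell)}(A,y)$, where the *stopping index* $\ell$ is the first with $\|R^\ell y\|<\eta\|y\|$. For $\eta=0$ we take the exact solution, and write $\ell=\infty$ and $R^\ell=0$. In either case

$$\|d(A,y;\eta)+A^{-1}y\|\le\eta\|y\|/\mu. \tag{6}$$

*Algorithm NHSSB* (*the Newton-HSS method with backtracking* [4])
The data are $x_0$, $\alpha>0$, $\eta_{\max}\in[0,1)$, $t\in(0,1)$ and $0<\theta_{\min}<\theta_{\max}<1$.

1. For $k=0,1,\ldots$, while $F(x_k)\ne0$, do:

   1.1. Choose $\eta_k\in[0,\eta_{\max}]$. Set $d_k=d(F'(x_k),F(x_k);\eta_k)$ and $\lambda=1$.

   1.2. Until
   $$\|F(x_k+\lambda d_k)\|\le[1-t\lambda(1-\eta_k)]f_k, \tag{7}$$
   choose $\theta\in[\theta_{\min},\theta_{\max}]$ and replace $\lambda$ by $\theta\lambda$.

   1.3. Set $\bar d_k=\lambda d_k$, $\bar\eta_k=1-\lambda(1-\eta_k)$ and $x_{k+1}=x_k+\bar d_k$.

We omit the termination tolerance and the safeguard attached to it.

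A rule for choosing $\theta$ is *pointwise* if it is a deterministic function of the values of $F$ and $F'$ at the iterates and rejected trial points met so far. Fixed factors and quadratic or cubic interpolation are pointwise rules. Forcing terms are always assumed to be deterministic functions of the same data. We also consider the *minimizing rule* described in [4], in which $\theta$ minimizes $\|F(x_k+\theta\lambda d_k)\|$ over $[\theta_{\min},\theta_{\max}]$.

With $\rho=(1+\sqrt5)/2$ and $r_k=\|F(x_k)+F'(x_k)d_k\|$, the choices tested in [4] are as follows.

*Choice 1*: $\eta_{k+1}=|f_{k+1}-r_k|/f_k$.

*Choice 2*: $\eta_{k+1}=(f_{k+1}/f_k)^\rho$.

*Choices 3 and 4*: $\eta_k=10^{-1}$ and $\eta_k=10^{-4}$, respectively.

*Choice 5*: $\eta_{k+1}=|f_{k+1}-r_k|/f_{k+1}$.

In Choices 1, 2 and 5, the value is replaced by $\max\{\eta_{k+1},\eta_k^\rho\}$ if $\eta_k^\rho>0.1$, and is then capped at $\eta_{\max}$. We call this the *plain form*. In the *updated form*, these formulas use $\bar d_k$ and $\bar\eta_k$ in place of $d_k$ and $\eta_k$.

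Let $N(h)$ be the largest number of outer steps needed to reach $f_k\le f_0/2$, over all $F\in\mathscr F(\mathscr K)$ and $x_0$ such that $F'$ is $L$-Lipschitz with $Lf_0/\mu^2\le h$. The classical estimate reads as follows.

*Lemma 2.1*
We have $N(h)\le C(1+h)$, where $C$ depends only on $t$, $\theta_{\min}$ and $\eta_{\max}$.

*Proof*
Since $\|d_k\|\le2f_k/\mu$, for $0\le\lambda\le1$ we have

$$\|F(x_k+\lambda d_k)\|\le[1-\lambda(1-\eta_k)]f_k+2L\lambda^2f_k^2/\mu^2.$$

Thus (7) holds if $\lambda\le(1-t)(1-\eta_k)\mu^2/(2Lf_k)$. Consequently,

$$f_k-f_{k+1}\ge t(1-\eta_{\max})\min\left\{f_k,\ \frac{\theta_{\min}(1-t)(1-\eta_{\max})\mu^2}{2L}\right\},$$

and the assertion follows. □

We say that the method *stalls* on $\mathscr K$ if $\liminf_{h\to\infty}N(h)/h>0$, so that Lemma 2.1 gives the exact order. We call it *uniformly convergent* on $\mathscr K$ if there is $\varrho<1$ such that $f_{k+2}\le\varrho f_k$ for all $F\in\mathscr F(\mathscr K)$, all $x_0$, all $k$ and all admissible choices of $\theta$. In that case $N(h)$ is bounded, and no Lipschitz condition on $F'$ is needed.

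## 3. THE DICHOTOMY FOR A CONSTANT FORCING TERM

The deciding quantity is

$$\Gamma(\eta)=\inf\{-y^TB\,d(A,y;\eta):\ A,B\in\mathscr K,\ \|y\|=1\}. \tag{8}$$

The usual descent argument concerns only $B=A$, for which the expression is at least $1-\eta$.

The stopping index is discontinuous, so we also need a variant of $\Gamma$. A pair $(A,y)$ with $\|y\|=1$ and stopping index $\ell$ is *regular* if $\eta=0$, or if $\|R^jy\|>\eta$ for all $j<\ell$. The stopping index is constant near a regular pair. Let $\Gamma^*(\eta)$ be the infimum in (8) restricted to regular pairs.

We prepare the lower bound with two lemmas. The first uses a standard logarithmic cut-off to prescribe a Jacobian at one point.

*Lemma 3.1*
For every $\omega>0$ there are a constant $C_\omega$ and a function $\chi:\mathbb R^n\to[0,1]$ with the following property. For every matrix $E$ there is a $C^\infty$ map $b_E$, supported in the closed unit ball and equal to $Ez$ near $z=0$, such that

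$$\|b_E'(z)-\chi(z)E\|\le\omega\|E\|,\qquad\|b_E''(z)\|\le C_\omega\|E\|.$$

If $E$ is symmetric, so is $b_E'(z)$.

*Proof*
Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $m\ge1$, put $\chi(z)=\chi_0(m^{-1}\ln\|z\|)$, with $\chi(0)=1$. Then $\|z\|\|\nabla\chi\|$ and $\|z\|^2\|\nabla^2\chi\|$ are $O(1/m)$. The map $b_E(z)=\chi Ez+\frac12(z^TEz)\nabla\chi$ has derivative

$$b_E'=\chi E+Ez\nabla\chi^T+\tfrac12\nabla\chi\,z^T(E+E^T)+\tfrac12(z^TEz)\nabla^2\chi,$$

so all the assertions hold for a sufficiently large $m$. □

A *steering family of slope* $\tau\ge0$ consists of unit vectors $y,\nu$ with $\nu^Ty>0$, a matrix $B\in\mathscr K^\circ$, and continuous maps $A:Q\to\mathscr K^\circ$ and $w:Q\to\mathbb R^n$ on a square $Q=[-2p_0,2p_0]^2$, $p_0>0$, such that

$$\nu^Tw(p,q)=p,\qquad y^TBw(p,q)=q-\tau,\qquad y^TA(0,0)w(0,0)<0. \tag{9}$$

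The method *follows the family to within* $\delta$ if there is $\delta'>0$ such that

$$\|d_k-w(p,q)\|\le\delta,\qquad|t(1-\eta_k)-\tau|\le\delta \tag{10}$$

whenever it is supplied with the Jacobian $A(p,q)$ at $x_k$ and with residuals within $\delta'$ of $y$ at $x_0,\ldots,x_k$.

*Lemma 3.2*
For each steering family there is $\delta>0$, depending only on the family, $\mathscr K$, $\theta_{\min}$ and $\theta_{\max}$, with the following property. If the method follows the family to within $\delta$, then it stalls with every pointwise rule. If in addition $\tau=0$, it also stalls with the minimizing rule.

*Proof*
First, we construct a valley of width $\varepsilon$. Put $v=w(0,0)\ne0$. Shrink $Q$ so that $\|w-v\|\le\|v\|/4$ on $Q$, and so that $y^TA(p',q')w(p,q)\le-a_0<0$ on $Q\times Q$.

Let $\psi$ be a smooth, even, convex function that vanishes exactly on $[-1,1]$ and has $\psi'=1$ on $[2,\infty)$. Fix $0<c<\mu/2$ with $B\pm c\nu\nu^T\in\mathscr K^\circ$, put $\gamma=c\,\nu^Ty$, and define

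$$G(x)=y+Bx+c\varepsilon\,\psi(s(x))\,\nu,\qquad s(x)=\nu^Tx/\varepsilon. \tag{11}$$

The values of $G'=B+c\psi'\nu\nu^T$ and the set $A(Q)$ lie in a compact convex subset $\mathscr K_0$ of $\mathscr K^\circ$ that does not depend on $\varepsilon$.

Fix $0<a\le\min\{p_0,\gamma p_0/6\}$ with $a\ne\tau$. We choose $\delta\le1/4$ after $a$, assume $\delta'\le\delta$, and let $\varepsilon\to0$ last.

Second, we simulate a run with a pointwise rule from $x_0=0$. We supply the values of $G$ and $G'$, except that at the iterate $x_k$ we supply a Jacobian $A_k=A(p,q)$. With $s_k=s(x_k)$, we take $p>0$ if $s_k\le0$ and $p<0$ otherwise. We take $q=-a$ if $|s_k|\le3$ and $q=a$ otherwise. The size $|p|\in[p_0,2p_0]$ is specified later.

Suppose that the residuals so far are within $\delta'$ of $y$. Put $y_k=G(x_k)$ and $p_k=\nu^Td_k$. For small $\delta$, (10) shows that $p_k$ has the sign of $p$ and

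$$p_0/2\le|p_k|\le3p_0,\qquad\|d_k\|\le2\|v\|,\qquad v^Td_k\ge\|v\|^2/2. \tag{12}$$

Let $\varepsilon e_k(\xi)$ be the left side of (7) minus its right side, for $G$ and $\lambda=\varepsilon\xi$. Apply the inequality

$$0\le\|y_k+\Delta\|-\|y_k\|-y_k^T\Delta/\|y_k\|\le\|\Delta\|^2/(2\|y_k\|)$$

to $\Delta=G(x_k+\varepsilon\xi d_k)-y_k$, whose norm is $O(\varepsilon\xi)$. By (9)–(11),

$$e_k(\xi)=q\xi+\gamma[\psi(s_k+\xi p_k)-\psi(s_k)]+\tilde e,\qquad-C\delta\xi\le\tilde e\le C(\delta+\varepsilon\xi)\xi. \tag{13}$$

For small $\delta$ and $\varepsilon$, we therefore have $\tilde e\ge-a\xi/2$ for all $\xi>0$, and $\tilde e\le a\xi/2$ when $\xi|p_k|\le1$. Note also that $3a/2\le\gamma|p_k|/2$.

We prove by induction that $|s_k|\le14$. By symmetry, let $s_k\le0$.

* Let $s_k\ge-3$. If $\xi p_k\le1$, the bracket in (13) is nonpositive and the point is accepted. For every $\xi$ the bracket is at least $\xi p_k-7$, so $e_k(\xi)\ge\gamma(\xi p_k/2-7)$. An accepted point thus has $\xi p_k\le14$, and $-3\le s_{k+1}\le14$.
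* Let $s_k<-3$. If $\xi p_k\le1$, the bracket equals $-\xi p_k$ and the point is accepted. If $|s_k+\xi p_k|\ge|s_k|$, then $e_k(\xi)\ge a\xi/2>0$. Hence $|s_{k+1}|<|s_k|$.

In both cases a rejected point has $\xi|p_k|>1$, and the full step is rejected when $\varepsilon$ is small. The accepted point therefore satisfies $\theta_{\min}\le\xi|p_k|\le28$. By (12), there are $b,b'>0$, independent of $\delta$ and $\varepsilon$, with

$$v^T(x_{k+1}-x_k)\ge b\varepsilon\|v\|,\qquad\|x_{k+1}-x_k\|\le b'\varepsilon. \tag{14}$$

Consequently, the residuals remain within $\delta'$ of $y$ for $k\le N_\varepsilon=\lfloor\delta'/(Mb'\varepsilon)\rfloor$.

Third, we choose $|p|$ so that the iterates avoid earlier trial points. Let $Z_k$ be the set of points rejected in steps $j<k$ that lie within $(b'+1)\varepsilon$ of $x_k$. Such a point has $|s|\le b'+15$, so its parameter satisfies $1<\xi|p_j|\le b'+29$. It is thus within $O(\varepsilon)$ of $x_j$, and (14) bounds $k-j$. Successive parameters have ratio at most $\theta_{\max}$, so each $j$ contributes boundedly many points. Hence $|Z_k|\le m$, with $m$ independent of $k$, $\delta$ and $\varepsilon$.

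Fix $m+1$ distinct values of $|p|$ in $[p_0,2p_0]$. For a given sign of $p$ and a given $q=\pm a$, the vectors $w(p,q)$ are pairwise nonparallel, by (9) and $q\ne\tau$. For small $\delta$, the corresponding directions $d_k$ are separated by a fixed angle. By (14), the $m+1$ resulting candidates for $x_{k+1}$ are then more than $2r\varepsilon$ apart, for some fixed $r>0$. At least one candidate is farther than $r\varepsilon$ from every point of $Z_k$, and we use its value of $|p|$.

Decrease $r$ so that $2r<\min\{1,b,(\theta_{\max}^{-1}-1)b\}$. The closed balls of radius $r\varepsilon$ about the iterates are then disjoint. The ball about $x_{k+1}$ contains no rejected point. For steps before $k$, this follows from our choice of $|p|$. For step $k$, rejected points are at least $(\theta_{\max}^{-1}-1)b\varepsilon$ beyond $x_{k+1}$. For later steps, it follows from (14).

Fourth, we realize the simulated run. With $E_k=A_k-G'(x_k)$, define

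$$F(x)=G(x)+\sum_{k<N_\varepsilon}r\varepsilon\,b_{E_k}\!\left(\frac{x-x_k}{r\varepsilon}\right). \tag{15}$$

On the $k$th ball, $F'$ belongs to $\mathscr M$ and is within $O(r+\omega)$ of the segment $[G'(x_k),A_k]\subset\mathscr K_0$. Thus $F\in\mathscr F(\mathscr K)$ for small fixed $r$ and $\omega$, and $F'$ has Lipschitz constant $O(1/\varepsilon)$. The map $F$ reproduces all the data supplied in the simulation, so the deterministic method generates the same iterates on $F$. It does not halve the residual in $N_\varepsilon$ steps. Since $h=O(1/\varepsilon)$, the method stalls.

Finally, let $\tau=0$ and consider the minimizing rule. For a large integer $i$, put

$$\lambda_*=\theta_{\max}\theta_{\min}^i,\qquad\varepsilon=\lambda_*p_0/2,\qquad x_0=-\varepsilon\nu.$$

Simulate a run with trial lengths $1,\theta_{\min},\ldots,\theta_{\min}^i,\lambda_*$ at every step, the last being accepted. Use $q=-a$ and $p=p_0((-1)^k-s_k)/2$. Then $s_{k+1}=(-1)^k+O(\delta)$, and (12)–(14) hold with new constants. Define $F$ by (15), with $N_\varepsilon$ again a fixed multiple of $\delta'/\varepsilon$ up to rounding. We check that the minimizing rule produces this run if $a\le a_0$ is small and $\delta,r,\omega,\varepsilon$ are small compared with $a$.

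Let $\varphi(\lambda)=\|F(x_k+\lambda d_k)\|$. For $0\le\lambda\le\lambda_*$ we have $|s|\le1+O(\delta)$. There $F'$ is within $O(\delta+r+\omega)$ of the convex hull of $B$ and $A(Q)$, so $\varphi'\le-a/2$.

For $\lambda\ge\theta_{\min}^i$ we have $|s|\ge s^*:=1/\theta_{\max}>1$, and hence $F=G$. Write $G(x_k+\lambda d_k)=y_k+\lambda\bar Bd_k$ as in (4). Since $\|\bar B-G'\|\le2c<\mu$, the product $(\bar Bd_k)^TG'd_k$ is positive. Therefore

$$\varphi\varphi'\ge y_k^TG'd_k\ge\gamma\psi'(s^*)|p_k|-2a>0.$$

Moreover, (13) gives $\varphi(\theta_{\min}^i)-\varphi(0)\ge\varepsilon[\gamma\psi(s^*)-O(a)]>0$. The rule thus selects $\theta_{\min}$ exactly $i$ times and then selects $\theta_{\max}$. The length $\lambda_*$ is accepted because $t(1-\eta_k)\le\delta$. The values of $\varepsilon$ form a geometric sequence and $N(h)$ is nondecreasing, so the method stalls. □

We can now state the main theorem.

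*Theorem 3.3*
Let Assumption 2.1 hold, and let $\eta_k=\eta\in[0,1)$ for all $k$.

(1) If $\Gamma(\eta)>t(1-\eta)$, then Algorithm NHSSB is uniformly convergent on $\mathscr K$.

(2) If $\Gamma^*(\eta)<t(1-\eta)$, then it stalls on $\mathscr K$ with every pointwise rule.

(3) If $\Gamma^*(\eta)<0$ and $n\ge3$, then it also stalls with the minimizing rule for all sufficiently small $t$.

(4) We have $\Gamma^*(\eta)=\Gamma(\eta)$ for $\eta=0$ and for all but countably many $\eta\in(0,1)$.

*Proof*
For (1), put $\tau=t(1-\eta)$. By (4), (8) and the homogeneity of $d(A,y;\eta)$ in $y$,

$$\|F(x_k+\lambda d_k)\|^2\le[1-2\lambda\Gamma(\eta)+4\lambda^2M^2/\mu^2]f_k^2.$$

Hence (7) holds for $\lambda\le(\Gamma(\eta)-\tau)\mu^2/(2M^2)$, and

$$f_{k+1}\le\left[1-\tau\min\left\{1,\frac{\theta_{\min}(\Gamma(\eta)-\tau)\mu^2}{2M^2}\right\}\right]f_k. \tag{16}$$

For (2) put $\tau=t(1-\eta)$, and for (3) put $\tau=0$. There are a regular pair $(A,y)$, with stopping index $\ell$, and a matrix $B'\in\mathscr K$ such that $-y^TB'd^{(\ell)}(A,y)<\tau$. These conditions persist under small perturbations, so we may assume $A,B'\in\mathscr K^\circ$.

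The map $D:A\mapsto d^{(\ell)}(A,y)$ is analytic on the connected open set of positive-definite matrices in $\mathscr M$. Consider a point $A_0=\alpha I+S_0$ of this set, where $R=0$. The derivative of $D$ at $A_0$ in a symmetric direction $E$ is

$$\frac1{2\alpha}A_0^{-1}Ey\quad\text{if }\ell=1,\qquad A_0^{-1}EA_0^{-1}y\quad\text{if }2\le\ell\le\infty.$$

Both expressions range over $\mathbb R^n$ as $E$ varies. By analyticity, $D'$ has rank $n$ on a dense open set. We may thus assume that it has rank $n$ at $A$. After a further perturbation, we may also assume that $v=D(A)$ is not parallel to $y$.

Since $-y^TAv\ge1-\eta>\tau$, some $B$ on the segment $[A,B']$ satisfies $y^TBv=-\tau$. Choose a unit vector $\nu\perp v$ with $\nu^Ty>0$ that is not parallel to $B^Ty$. The last condition is automatic if $\tau>0$, and it can be met if $\tau=0$ because $n\ge3$.

The map $(\nu^TD,\ y^TBD+\tau)$ vanishes at $A$ and has rank two there. It has a continuous local right inverse $A(p,q)$, and $w=D(A(p,q))$ defines a steering family. The stopping index is locally constant, so the first inequality in (10) holds for any $\delta$ once $\delta'$ is small. The second is trivial in case (2) and holds for $t\le\delta$ in case (3). Lemma 3.2 proves both assertions.

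For (4), the case $\eta=0$ is immediate. Let $m_\ell(A,y)=\min_{j<\ell}\|R^jy\|$ for $A\in\mathscr K$ and $\|y\|=1$. Every local maximum value of $m_\ell$ is its supremum over some member of a countable base of this space. There are therefore only countably many such values, over all $\ell$. If $\eta$ is not among them, each pair with stopping index $\ell$ is a limit of pairs with $m_\ell>\eta>\|R^\ell y\|$. These pairs are regular and have the same index, so the two infima agree. □

For accurate inner solves the criterion becomes explicit.

*Theorem 3.4*
Let $t\le1/3$, let $\mathscr K=\mathscr K_1$, and let $\sigma_0$ be the smallest singular value of $S_0$. If

$$(\beta-\mu)^2<4(1-2t)(\mu\beta+\sigma_0^2), \tag{17}$$

then there is $\eta_*>0$, independent of $\alpha$, such that Algorithm NHSSB is uniformly convergent for all forcing terms $\eta_k\le\eta_*$. If the opposite strict inequality holds, there is such an $\eta_*$ for which it stalls for all forcing terms $\eta_k\le\eta_*$ and every pointwise rule.

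For $\mathscr K=\mathscr K_2$, the same assertions hold with (17) replaced by

$$2\sigma+\sqrt2(\beta-\mu)<\beta+\mu, \tag{18}$$

provided that $t$ is sufficiently small in the first assertion.

*Proof*
By (6), $|\Gamma(\eta)-\Gamma(0)|\le\eta M/\mu$. If $\Gamma(0)>t$, then (16) applies uniformly to all small forcing terms. If $\Gamma(0)<t$, take the steering family constructed above for $\eta=0$, which does not involve $\alpha$. By (6), the method follows it to within $\delta$ when $\eta_*$ is small. It remains to evaluate

$$\Gamma(0)=\min\{(Au)^T(Bu)/\|Au\|^2:\ A,B\in\mathscr K,\ \|u\|=1\}.$$

Put $m_0=(\beta+\mu)/2$ and $\varrho_0=(\beta-\mu)/2$. Using multiples of reflections, we see that for a unit vector $u$,

$$\{Hu:\ \mu I\preceq H\preceq\beta I\}=\{g:\ \|g-m_0u\|\le\varrho_0\}. \tag{19}$$

For $\mathscr K_1$, the vectors $g=Au$ and $Bu$ range independently over the ball of radius $\varrho_0$ about $z=m_0u+S_0u$. Let $Z=\|z\|^2-\varrho_0^2=\mu\beta+\|S_0u\|^2$. Minimizing over $B$, and using $2g^Tz\ge\|g\|^2+Z$, gives

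$$\frac{g^Tz-\varrho_0\|g\|}{\|g\|^2}\ge\frac12+\frac{Z}{2\|g\|^2}-\frac{\varrho_0}{\|g\|}\ge\frac12-\frac{\varrho_0^2}{2Z}.$$

Equality holds if $g$ lies on the boundary of the ball and $\|g\|=Z/\varrho_0$. Such a $g$ exists when $Z\le3\varrho_0^2$. Therefore

$$\Gamma(0)\ge\frac12-\frac{(\beta-\mu)^2}{8(\mu\beta+\sigma_0^2)},$$

with equality whenever the right side is at most $1/3$. This proves the assertions for $\mathscr K_1$.

For $\mathscr K_2$, the set of vectors $Au$ is the sum of the ball (19) and the ball of radius $\sigma$ in $u^\perp$. For a unit vector $u'\perp u$, the minimum of $(u-u')^TAu$ is $m_0-\sqrt2\varrho_0-\sigma$. If this is positive, all these vectors make an angle less than $\pi/4$ with $u$, and $\Gamma(0)>0$. If it is negative, one of them makes an angle in $(\pi/4,\pi/2)$ with $u$. Pairing that vector with its mirror image in the axis $u$ gives $\Gamma(0)<0$. □

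*Note*: For $S_0=0$, the bound for $\Gamma(0)$ is a case of Strang's bound [17], and (17) becomes $\kappa<3+2\sqrt2$ as $t\to0$. The stalling maps are then gradients of smooth, strongly convex functions. Theorem 3.4 uses only (2), so it holds for any deterministic inner solver.

## 4. ADAPTIVE FORCING TERMS

The adaptive choices loosen the inner tolerance after a poor step. Their worst-case behaviour is therefore governed by large forcing terms, even though they use small ones near the solution.

*Theorem 4.1*
Let Assumption 2.1 hold, and let $1/2\le\eta_{\max}<1$.

(1) Use Choice 2 in either form, or Choice 1 or 5 in the updated form. If $\Gamma(\eta_{\max})>t(1-\eta_{\max})$, then Algorithm NHSSB is uniformly convergent for every $\eta_0$. If $\Gamma^*(\eta_{\max})<t(1-\eta_{\max})$ and $\eta_0=\eta_{\max}$, then it stalls with every pointwise rule.

(2) Use Choice 1 or 5 in the plain form. If $\Gamma(\eta)-t(1-\eta)$ has a positive lower bound on $[\eta_-,\eta_{\max}]$ for some $0<\eta_-<1/2$, then the algorithm is uniformly convergent for every $\eta_0$.

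*Proof*
Call step $k$ *poor* if $f_{k+1}>(1-\varepsilon_0)f_k$. By (7), a poor step has $\bar\eta_k>1-\varepsilon_0/t$.

In case (1), fix $\varepsilon_0<t$ with $(1-\varepsilon_0/t)^\rho\ge\eta_{\max}$. A poor step is then followed by $\eta_{k+1}=\eta_{\max}$. This follows from the formula for Choice 2, and from the safeguard for the other choices. Thus either step $k$ is not poor, or (16) with $\eta=\eta_{\max}$ applies to step $k+1$. Since $f_k$ decreases, the first assertion follows.

If the residuals remain sufficiently close to a unit vector $y$, every step is poor. Starting from $\eta_0=\eta_{\max}$, the forcing term then stays equal to $\eta_{\max}$. The method follows the steering family of Theorem 3.3(2), and Lemma 3.2 gives the second assertion.

In case (2), take $\varepsilon_0=1-2\eta_-$. If step $k$ is poor and $\eta_k<\eta_-$, then

$$f_{k+1}-r_k>(2\eta_--\eta_k)f_k>\eta_-f_k\ge\eta_-f_{k+1}.$$

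Both choices therefore give $\eta_{k+1}\ge\eta_-$, and the safeguards preserve this inequality. So either step $k$ is not poor, or (16) applies with a uniform factor to one of steps $k$ and $k+1$. □

*Corollary 4.2*
Let $\alpha\ge4M^2/\mu$ and $\eta_{\max}=1-\mu/(2\alpha)$. Then the choices in Theorem 4.1(1) are uniformly convergent on every $\mathscr K$ satisfying Assumption 2.1, for every $t\in(0,1)$.

*Proof*
We have $d^{(1)}=-(2/\alpha)Py$, where $P=\alpha^2(\alpha I+S)^{-1}(\alpha I+H)^{-1}$ satisfies $\|P\|\le1$ and $\|I-P\|\le2M/\alpha$. Hence $-y^TBd^{(1)}\ge\mu/\alpha$ for all unit $y$ and all $B\in\mathscr K$. Taking $B=A$ gives

$$\|Ry\|^2\le1-2\mu/\alpha+4M^2/\alpha^2\le1-\mu/\alpha<\eta_{\max}^2.$$

One sweep therefore meets the tolerance $\eta_{\max}$, and $\Gamma(\eta_{\max})\ge\mu/\alpha>t(1-\eta_{\max})$. □

Such a large shift makes accurate inner solves expensive. The standard shift, which minimizes the bound of [2] for the HSS convergence factor, is $\alpha=\sqrt{\mu\beta}$. For this shift, a sufficiently variable skew-symmetric part defeats every forcing rule.

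*Theorem 4.3*
Let $\mathscr K=\mathscr K_2$, $n\ge3$, $\alpha=\sqrt{\mu\beta}$ and $\sigma\ge2\mu$. There is $t_0>0$ such that, for $t\le t_0$, Algorithm NHSSB stalls for every choice of forcing terms, with every pointwise rule and with the minimizing rule.

*Proof*
Take orthonormal vectors $u,u'$. There is a matrix $A=\alpha I+S\in\mathscr K$ with $Au=\alpha u+\sigma u'$. By (19), there is $B'\in\mathscr K$ with $B'u=(\alpha/m_0)(\alpha u-\varrho_0u')-\sigma u'$. Then

$$(Au)^T(B'u)=\frac{\alpha}{m_0}(\alpha^2-\sigma\varrho_0)-\sigma^2\le\mu^2-4\mu^2<0.$$

Shrinking $S$ slightly and perturbing $B'$, we may assume $A,B'\in\mathscr K^\circ$.

Put $y=Au/\|Au\|$ and $v=-A^{-1}y$. Some $B\in[A,B']$ has $y^TBv=0$. Since $v$ is not parallel to $y$ and $n\ge3$, there is a unit vector $\nu\perp v$ with $\nu^Ty>0$ that is not parallel to $B^Ty$.

The derivative of $D(S)=-(\alpha I+S)^{-1}y$ in a skew-symmetric direction $E$ is $-A^{-1}Ev$. Its range is $(A^Tv)^\perp$. The vectors $\nu$, $B^Ty$ and $A^Tv$ are independent, because the first two are independent and orthogonal to $v$, whereas $v^TA^Tv>0$. Hence $(\nu^TD,y^TBD)$ has rank two. A local right inverse gives a steering family of slope zero in which every matrix has $H=\alpha I$.

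For these matrices $R=0$, so HSS returns the exact Newton direction whatever the forcing term. Thus (10) holds for $t\le\delta$, and Lemma 3.2 applies. □

## 5. COMPARISON OF THE FIVE CHOICES

We now take the standard shift $\alpha=\sqrt{\mu\beta}$ and the value $\eta_{\max}=0.9$ used in [4]. Let $\kappa_*=11.44\ldots$ be the fourth power of the real root of $z^3=z^2+z+1$.

*Theorem 5.1*
Let $\mathscr K=\mathscr K_1$ with $S_0=0$.

(1) If $\kappa<\kappa_*$, Choice 2 is uniformly convergent for all sufficiently small $t$. If $\kappa>\kappa_*$ and $\eta_0=\eta_{\max}$, it stalls for every $t$ and every pointwise rule.

(2) Let $\kappa=8$ and $t=10^{-4}$. Then Choices 1, 2 and 5 are uniformly convergent, in either form and for every $\eta_0$. Choices 3 and 4, and exact inner solves, stall with every pointwise rule. The same holds on $\mathscr K_2$ for all sufficiently small $\sigma$.

*Proof*
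Here $\|R\|\le\zeta:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $\eta>\zeta$, every pair is regular with index one, and $d=-2(\alpha I+H)^{-1}y$.

By (19), the largest angle between $y$ and $By$ is $\phi_1=\arcsin\frac{\kappa-1}{\kappa+1}$. Since $(\alpha+\beta)/(\alpha+\mu)=\sqrt\kappa$, the largest angle between $y$ and $-d$ is $\phi_2=\arcsin\zeta$. These angles can be attained on opposite sides of $y$ in one plane. Hence, for $\eta>\zeta$, the number $\Gamma(\eta)=\Gamma^*(\eta)$ has the sign of

$$\cos(\phi_1+\phi_2)=\frac{4\kappa^{3/4}-(\kappa-1)(\sqrt\kappa-1)}{(\kappa+1)(\sqrt\kappa+1)}. \tag{20}$$

With $z=\kappa^{1/4}$, the numerator is $-(z^3-z^2-z-1)(z^3+z^2+z-1)$. Theorem 4.1 now proves (1) for $\kappa\le12$, where $\zeta<0.9$. For larger $\kappa$, the class contains the one with spectral interval $[\alpha/\sqrt{12},\alpha\sqrt{12}]$, on which the method stalls.

For (2), scale so that $\mu=1$. Then $\zeta=0.4775\ldots$ and (20) exceeds $0.18$. For $0.49\le\eta\le0.9$ we obtain

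$$\Gamma(\eta)\ge\frac{2\cdot0.18}{\sqrt8+8}>0.03>t.$$

Theorem 4.1 applies to Choices 1, 2 and 5. By compactness, the inequalities $\|R\|<0.49$ and $-y^TBd^{(1)}>0.03$ persist on $\mathscr K_2$ for small $\sigma$.

For the other choices, take a diagonal $A\in\mathscr K$ with first entries 1 and 8, and put $y=\frac13(1,\sqrt8,0,\ldots,0)^T$. The vector $A^{-1}y$ has length $1/\sqrt8$ and makes the angle $\phi_1=\arcsin(7/9)$ with $y$. By (19), there is $B\in\mathscr K$ such that $By$ has length $\sqrt8$ and makes the same angle on the opposite side. Thus $y^TBA^{-1}y=\cos2\phi_1=-17/81$.

On the first two coordinates $R=\operatorname{diag}(\zeta,-\zeta)$, so $\|R^jy\|=\zeta^j$. Since $\zeta^4<10^{-1}<\zeta^3$ and $\zeta^{13}<10^{-4}<\zeta^{12}$, the pair $(A,y)$ is regular for $\eta=10^{-1}$, $10^{-4}$ and $0$. In each case (5) gives

$$-y^TB\,d(A,y;\eta)\le-17/81+\eta<0.$$

Theorem 3.3(2) shows that the method stalls on $\mathscr K_1$, and hence on the larger class $\mathscr K_2$. □

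*Remark*
These are worst-case statements about classes of problems, and the stalling map depends on the backtracking rule. They do not assert that the particular convection–diffusion equation tested in [4] stalls.

## 6. CONCLUSIONS

Uniformly positive-definite, well-conditioned Jacobians do not guarantee a short backtracking phase for the Newton-HSS method. For pointwise rules and all but countably many constant forcing terms, the worst-case number of outer steps is bounded if $\Gamma(\eta)>t(1-\eta)$, and is of exact order $h$ if $\Gamma(\eta)<t(1-\eta)$.

Oversolving can therefore increase the number of outer steps by an unbounded factor, in addition to wasting inner steps. The adaptive forcing terms avoid this on some classes where exact solves do not, although Theorem 4.3 shows that with the standard shift they cannot always do so. We have not treated the equality case or randomized backtracking rules.
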